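# Strong Duality in Optimal Stopping of Markov Processes that Hit Points: The Exact Number of Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmes and Stockbridge showed that the value of a discounted stopping problem for a one-dimensional diffusion is both the best reward from a two-point hitting rule and the least value of a harmonic majorant. We determine how far this duality extends among standard Markov processes whose point hitting times have positive, jointly continuous Laplace transforms. The dual program is enlarged by allowing $m$ Green function poles. It attains the value at $x$ for every Borel reward of finite value if and only if $m\ge p(x)$, where $p(x)$ depends only on which points can be reached while avoiding others. A second number counts exactly the stopping points required. For continuous paths $p(x)$ is topological. Harmonic majorants then suffice at all initial points if and only if every point is a cut point. On a locally finite graph, started away from a leaf, $p(x)$ is the cycle rank plus the number of leaves. For real Lévy processes with jumps and either a Gaussian component ($\kappa=2$) or a dominant symmetric stable component of index $\kappa\in(1,2)$, no finite number of poles suffices. The worst relative gap, over rewards supported in a fixed compact interval around $x$, then has exact order $m^{-\kappa}$.

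**Keywords.** optimal stopping, linear programming, duality, harmonic majorant, Green function, metric graph, Lévy process

**MSC Classification.** Primary: 60G40. Secondary: 60J45, 60J60, 60G51.

## 1 Introduction

This paper extends the strong duality theorem of Helmes and Stockbridge [11, Theorem 4.6] from diffusions on an interval to Markov processes that hit points. We find the exact sizes of the primal and dual problems for which the theorem remains true.

Let $E$ be a locally compact, second countable Hausdorff space with at least two points. Let $X$ be a standard Markov process on $E$ [5], possibly with finite lifetime, and fix a discount rate $\alpha>0$. The letter $x$ always denotes the initial value. Given a Borel reward $g:E\to[0,\infty)$, the value function is

$$V(y)=\sup_\tau E_y\big[e^{-\alpha\tau}g(X_\tau)\big].\tag{1.1}$$

Stopping times may be infinite, and nothing is earned at or after the lifetime. Since one may decline to stop, a signed reward can be replaced by its positive part.

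For a closed set $B$, let

$$\tau_B=\inf\{t\ge0:X_t\in B\},\qquad H_Bf(y)=E_y\big[e^{-\alpha\tau_B}f(X_{\tau_B})\big].$$

We omit the braces around single points. The following condition is assumed throughout.

**Condition 1.1** *The function $u(y,z)=E_y[e^{-\alpha\tau_z}]$ is strictly positive and continuous on $E\times E$.*

The function $u_z=u(\cdot,z)$ is the Green function with pole $z$, normalized so that $u_z(z)=1$. Since $u(y,w)\ge u(y,z)u(z,w)$, continuity need only be checked on the diagonal. The condition covers regular diffusions on intervals and metric graphs, irreducible countable Markov chains, and the Lévy processes of Section 4.2.

For a diffusion on an interval with fundamental solutions $\phi$ and $\psi$, the theorem of [11] states, under growth and regularity conditions on $g$, that

$$\max_{a\le x\le b}H_{\{a,b\}}g(x)=V(x)=\min\{c_1\phi(x)+c_2\psi(x):c_1\phi+c_2\psi\ge g\}.\tag{1.2}$$

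The one-dimensional theory is by now well understood. Related descriptions of $V$ are due to Beibel and Lerche [2] and Dayanik and Karatzas [10]. Christensen and Irle [7] give another proof of the dual formula, and Lamberton and Zervos [13] treat Borel rewards.

Less is known on other state spaces. Karatzas and Yan [12] and Lempa, Mordecki and Salminen [14] study stopping problems on stars. Christensen, Salminen and Ta [9] represent $V$ by integrals of Green kernels. The work closest to ours is that of Christensen [6]. He minimizes over finite combinations of harmonic functions or Green kernels, including for Lévy processes, and reports accurate numerical upper bounds. Exactness is established there for diffusions on an interval. For Brownian motion in dimension at least two, Moriarty [15] shows that global harmonic majorants leave a gap, and replaces them by iterated local envelopes. The finite horizon question is studied in [8]. To our knowledge, neither the number of Green kernels needed for exactness nor the order of the gap has been determined.

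Our answer involves two numbers.

**Definition 1.2** A finite set $S\subset E$ is *exposed* from $x$ if

$$P_x(\tau_w<\tau_{S\setminus w})>0\tag{1.3}$$

for every $w\in S$. It is *transparent* from $x$ if (1.3) holds for every $w\in E$. Let $q(x)$ and $p(x)$ be the suprema of the cardinalities of the exposed and the transparent sets, respectively.

Both properties pass to subsets, and neither involves $\alpha$. On an open interval, $q(x)=2$ and $p(x)=0$.

Theorem 4.3 shows that (1.2) holds for all Borel rewards of finite value, with a supremum over $q(x)$ stopping points on the left and $p(x)$ poles added to the harmonic function on the right. Neither number can be lowered, even for continuous rewards of compact support. Section 4.1 computes $p(x)$ for continuous paths, and both numbers for diffusions on finite graphs. Section 4.2 finds the exact order of the gap for a class of Lévy processes with $p(x)=\infty$.

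The main idea is to use the largest optimal dual functions rather than the smallest. We raise $V$ as far as possible while keeping it excessive and keeping its value at $x$. Poles that shield some point from $x$ always allow a further raise, so at most $p(x)$ poles survive. This step was suggested by the reduction of divisors on graphs [1].

Section 2 analyzes hitting rules, and Section 3 introduces the dual programs. Strong duality is proved in Section 4 and illustrated in Section 5.

## 2 Excessive Functions and Stopping Rule Analysis

### 2.1 The Excessive Cone

Let $\mathcal S$ be the set of universally measurable $f:E\to[0,\infty)$ such that

$$E_y[e^{-\alpha\tau}f(X_\tau)]\le f(y)$$

for all $y$ and all stopping times $\tau$. We call these functions *excessive*. They form a convex cone that is closed under minima and contains the nonnegative constants. By the strong Markov property, $\mathcal S$ contains each $u_z$. It therefore contains

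$$U\nu=\int u_z\,\nu(dz)$$

for every finite measure $\nu$.

**Lemma 2.1**

*(a) Every $f\in\mathcal S$ is continuous and satisfies $f(y)\ge u(y,z)f(z)$.*

*(b) For $C<\infty$, the set $\{f\in\mathcal S:f(x)\le C\}$ is compact and metrizable under locally uniform convergence. In particular, it is closed under pointwise limits of nets.*

*(c) If $B$ is closed and $f\in\mathcal S$, then $H_Bf\in\mathcal S$ and $H_Bf\le f$, with equality on $B$. If $z\in B$, then $H_Bu_z=u_z$.*

*Proof.* Taking $\tau=\tau_z$ gives the inequality in (a). It implies $f(y)\le f(x)/u(x,y)$ and $f(y)-f(z)\le(1-u(z,y))f(y)$. The set in (b) is thus locally bounded and equicontinuous. It is closed by Fatou's lemma, so the Arzelà–Ascoli theorem applies.

For (c), note that $e^{-\alpha t}f(X_t)$ is a nonnegative right-continuous supermartingale. Apply optional sampling to $\tau_B\le\tau+\tau_B\circ\theta_\tau$ to see that $H_Bf\in\mathcal S$. For $z\in B$ we have $\tau_z=\tau_B+\tau_z\circ\theta_{\tau_B}$. The other assertions are immediate. $\square$

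For $B$ closed and $z\notin B$, define

$$\varphi_{z,B}=u_z-H_Bu_z.$$

**Lemma 2.2**

*(a) The function $\varphi_{z,B}$ is nonnegative and vanishes on $B$. It is positive at $y$ if and only if $P_y(\tau_z<\tau_B)>0$. In particular, $\varphi_{z,B}(z)>0$.*

*(b) If $y$ and $z$ lie in the same connected component of $E\setminus B$, then $\varphi_{z,B}(y)>0$.*

*Proof.* By the strong Markov property,

$$\varphi_{z,B}(y)=E_y[e^{-\alpha\tau_z};\tau_z<\tau_B]\,\big(1-H_Bu_z(z)\big).$$

Right continuity of the paths gives $H_Bu_z(z)\le H_B1(z)<1$. This proves (a).

Next, $\varphi_{z,B}(y)\ge u(y,z)-H_B1(y)$, and the right side is continuous and positive on the diagonal of $E\setminus B$. So each point of $E\setminus B$ has a neighborhood in which every point can be reached from every other before $\tau_B$. This relation is transitive by the strong Markov property. Hence the points that can be reached from $y$ before $\tau_B$ form an open and closed subset of $E\setminus B$. $\square$

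### 2.2 Analysis of Finite Hitting Rules

**Lemma 2.3** *Let $S$ be finite. The functions $u_z$, $z\in S$, are linearly independent, and for every real function $F$ on $S$,*

$$H_SF=\sum_{z\in S}c_z^S(F)\,u_z,\qquad c_z^S(F)=\frac{F(z)-H_{S\setminus z}F(z)}{\varphi_{z,S\setminus z}(z)}.\tag{2.1}$$

*Proof.* We use induction on $|S|$, the empty set being trivial. Fix $z\in S$ and put

$$G=H_{S\setminus z}F+c_z^S(F)\,\varphi_{z,S\setminus z}.$$

By the induction hypothesis, $G$ is a linear combination of the $u_w$, $w\in S$, in which $u_z$ has coefficient $c_z^S(F)$. Thus $H_SG=G$. Also $G=F$ on $S$, so $G=H_SF$. The range of $H_S$ has dimension $|S|$ and is spanned by the $u_w$, $w\in S$. These functions are therefore independent, and the coefficients are as stated. $\square$

Formula (2.1) has two consequences:

$$c_z^S(F)\ge0\quad\text{if }F\in\mathcal S,\tag{2.2}$$

$$c_z^S(F)\ge c_z^S(F')\quad\text{if }F\le F'\text{ on }S\text{ and }F(z)=F'(z).\tag{2.3}$$

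The next result is a form of the classical description of $V$ as the least excessive majorant [18]. We include a proof because the finite approximations are needed later.

**Proposition 2.4** *For each finite $S$ there is a least $W_S\in\mathcal S$ with $W_S\ge g$ on $S$. For some $S^*\subset S$ and some $c_z>0$,*

$$W_S=\sum_{z\in S^*}c_zu_z=H_{S^*}g,\qquad W_S=g\ \text{ on }S^*.$$

*If $V(x)<\infty$, then $W_S$ increases to $V$ as $S$ runs through the finite sets, and $V$ is the least excessive majorant of $g$. If in addition $g$ vanishes off a compact set $K$, then $V=U\nu$ for a finite measure $\nu$ on $K$.*

*Proof.* The excessive functions that majorize $g$ on $S$ form a nonempty family closed under minima. Its infimum $W_S$ is excessive by Lemma 2.1(b). Minimality gives $W_S=H_SW_S=\sum_{z\in S}c_zu_z$ with $c_z\ge0$. Let $S^*=\{z:c_z>0\}$.

Suppose that $W_S(z)>g(z)$ for some $z\in S^*$. For small $\epsilon>0$, the function

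$$W_S-\epsilon\varphi_{z,S\setminus z}=(W_S-\epsilon u_z)+\epsilon H_{S\setminus z}u_z$$

is excessive and majorizes $g$ on $S$. This contradicts minimality. Hence $W_S=g$ on $S^*$, and $W_S=H_{S^*}W_S=H_{S^*}g\le V$.

If $V(x)<\infty$, the increasing net $(W_S)$ has an excessive limit $W$ with $g\le W\le V$. Every excessive majorant of $g$ majorizes $V$, so $W=V$.

If $g=0$ off $K$, then $S^*\subset K$, and $\sum c_z\le V(x)/\min_Ku(x,\cdot)$. Take for $\nu$ a weak cluster point of the measures $\sum c_z\delta_z$. $\square$

**Proposition 2.5** *Suppose that $g$ is upper semicontinuous and that $g/f_0$ vanishes at infinity for some nonzero $f_0\in\mathcal S$. Then $M_n=\sup_{|S|\le n}H_Sg(x)$ is attained for every integer $n\ge0$.*

*Proof.* Take a maximizing sequence of sets, with discounted hitting distributions $\pi_k=\sum_{i=1}^na_{k,i}\delta_{z_{k,i}}$. Along a subsequence, each $a_{k,i}$ converges to some $a_i$, and each $z_{k,i}$ either converges to some $z_i\in E$ or leaves every compact set. In the second case,

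$$a_{k,i}\,g(z_{k,i})\le f_0(x)\,(g/f_0)(z_{k,i})\to0.$$

Let $\pi=\sum a_i\delta_{z_i}$, summed over the indices of the first kind. Then $\int g\,d\pi\ge M_n$ by upper semicontinuity, and $\int f\,d\pi\le f(x)$ for every $f\in\mathcal S$. With $S$ the support of $\pi$,

$$H_{S^*}g(x)=W_S(x)\ge\int W_S\,d\pi\ge\int g\,d\pi\ge M_n.\qquad\square$$

## 3 Restricted Dual Programs and Weak Duality

Call $h\in\mathcal S$ *harmonic* if $H_{E\setminus O}h=h$ for every relatively compact open set $O$. For an integer $m\ge0$, let $\mathcal D_m$ consist of the functions

$$f=h+\sum_{i=1}^mc_iu_{z_i},\qquad h\text{ harmonic},\quad c_i\ge0,\quad z_i\in E.$$

We refer to the $z_i$ as the poles of $f$. By Lemma 2.1(c),

$$H_{E\setminus O}f=f\quad\text{if }O\text{ is open, relatively compact and contains no pole}.\tag{3.1}$$

The restricted dual program with $m$ poles has value

$$D_m(x)=\inf\{f(x):f\in\mathcal D_m,\ f\ge g\},$$

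where $\inf\emptyset=\infty$. For fixed poles it is a linear program. The case $m=0$ is the program on the right of (1.2). Since $\mathcal D_m\subset\mathcal S$, we have at once the following result.

**Theorem 3.1 (Weak Duality)** *For every finite $S$ and every $m\ge0$,*

$$H_Sg(x)\le V(x)\le D_{m+1}(x)\le D_m(x).$$

The next condition will be used only to turn non-attainment into a strictly positive gap. It holds whenever the paths are continuous up to the lifetime.

**Condition 3.2** *For each relatively compact open $O$ there is a compact set $K$ such that $H_{E\setminus O}1_{E\setminus K}=0$ on $O$.*

**Proposition 3.3** *Under Condition 3.2, $D_m(x)$ is attained whenever it is finite.*

*Proof.* Take a minimizing sequence. By Lemma 2.1(b), we may assume that each of its $m+1$ summands converges locally uniformly, and that each pole either converges or leaves every compact set. Under Condition 3.2, the identity $H_{E\setminus O}f=f$ is preserved by locally uniform limits. So the harmonic summand has a harmonic limit, and so does each summand whose pole escapes. The other summands converge to functions $cu_z$. The limit belongs to $\mathcal D_m$ and majorizes $g$. $\square$

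We also need to split a potential off any excessive function that is not harmonic. This is an instance of Mokobodzki's decomposition property (see [4]), which has a short proof here.

**Lemma 3.4** *If $f\in\mathcal S$ is not harmonic, then $f-U\nu\in\mathcal S$ for some nonzero finite measure $\nu$ of compact support.*

*Proof.* Choose a relatively compact open $O$ with $f'=H_{E\setminus O}f\ne f$. Apply Proposition 2.4 to the reward $f-f'$, which is nonzero and vanishes off $O$. Its value function is at most $f$, and equals $U\nu$ for a nonzero finite measure $\nu$ on $\overline O$.

For finite $S$, consider the coefficients of $H_Sf-W_S=H_S(f-W_S)$. If $z\in S\setminus S^*$, the coefficient of $u_z$ is $c_z^S(f)\ge0$. If $z\in S^*$, then $f-W_S\le f'$ on $S$ with equality at $z$. By (2.3) and (2.2), the coefficient is then at least $c_z^S(f')\ge0$.

Thus $H_Sf-W_S\in\mathcal S$. As $S$ increases, these functions converge pointwise to $f-U\nu$, and Lemma 2.1(b) finishes the proof. $\square$

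## 4 Maximal Majorants and Strong Duality

Call $f\in\mathcal S$ *maximal* (at $x$) if the only $F\in\mathcal S$ with $F\ge f$ and $F(x)=f(x)$ is $f$ itself. Positive multiples of maximal functions are maximal. Moreover,

$$\text{if }f_1,f_2\in\mathcal S\text{ and }f_1+f_2\text{ is maximal, then }f_1\text{ is maximal},\tag{4.1}$$

because any raise of $f_1$ gives a raise of the sum. Fix a countable dense set $\{w_j:j\ge1\}$ in $E$.

**Proposition 4.1** *Let $S$ be finite. Then $f=\sum_{z\in S}u_z$ is maximal if and only if $S$ is transparent from $x$.*

*Proof.* Let $S$ be transparent, and let $F\in\mathcal S$ satisfy $F\ge f$ and $F(x)=f(x)$. Given $w\in E$, put $T=S\cup\{w\}$. Since $H_Tf=f$,

$$0\le H_T(F-f)(x)\le F(x)-f(x)=0.$$

By (1.3), the process enters $T$ at $w$ with positive probability. Hence $F(w)=f(w)$.

Conversely, suppose that (1.3) fails for some $w$, and put $B=S\setminus w$. By Lemma 2.2, $\varphi_{w,B}$ is nonnegative, vanishes at $x$ and is positive at $w$. By Lemma 2.3, $H_Bu_w$ is a linear combination of the $u_z$, $z\in B$. So for small $\epsilon>0$,

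$$f+\epsilon\varphi_{w,B}=\epsilon u_w+(f-\epsilon H_Bu_w)$$

is a nonnegative combination of Green functions. It is excessive, and so $f$ is not maximal. $\square$

**Proposition 4.2** *If $p(x)<\infty$, every maximal function belongs to $\mathcal D_{p(x)}$.*

*Proof.* *Step 1: if $\nu$ is a finite measure and $U\nu$ is maximal, then the support of $\nu$ has at most $p(x)$ points.*

Otherwise, put $n=p(x)+1$ and choose disjoint compact sets $K_1,\dots,K_n$ of positive $\nu$-measure. Let $\pi$ be the product of the normalized restrictions of $\nu$ to these sets. For $\mathbf y\in K_1\times\dots\times K_n$, the function $f_{\mathbf y}=\sum_iu_{y_i}$ is not maximal, by Proposition 4.1.

Let $A_{j,l}$ be the set of $\mathbf y$ for which some $F_{\mathbf y}\in\mathcal S$ satisfies

$$F_{\mathbf y}\ge f_{\mathbf y},\qquad F_{\mathbf y}(x)=f_{\mathbf y}(x),\qquad F_{\mathbf y}(w_j)\ge f_{\mathbf y}(w_j)+1/l.$$

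These countably many sets cover the product. So the closure $A$ of some $A_{j,l}$ has $\pi(A)>0$. Choose finitely supported measures $\pi_k$ on $A_{j,l}$, each of mass $\pi(A)$, that converge weakly to $\pi|_A$. Then $\int f_{\mathbf y}\,d\pi_k$ converges pointwise to $f_A=\int_Af_{\mathbf y}\,d\pi$.

By Lemma 2.1(b), a subsequence of $\int F_{\mathbf y}\,d\pi_k$ converges to some $F\in\mathcal S$. This function satisfies

$$F\ge f_A,\qquad F(x)=f_A(x),\qquad F(w_j)\ge f_A(w_j)+\pi(A)/l.$$

Thus $f_A$ is not maximal. However, $f_A=U\nu'$, where $\nu'$ is the sum of the marginals of $\pi|_A$, and $\epsilon\nu'\le\nu$ for $\epsilon=\min_i\nu(K_i)$. This contradicts (4.1).

*Step 2: decomposition.* Let $f$ be maximal, and put $f_0=f$. Given $f_k\in\mathcal S$, let $b_k$ be the supremum of $U\nu(x)$ over the finite measures $\nu$ with $f_k-U\nu\in\mathcal S$. Choose such a measure $\nu_k$ with $U\nu_k(x)\ge b_k/2$, and put $f_{k+1}=f_k-U\nu_k$. Then $\sum b_k\le2f(x)$, and $f_k$ decreases to some $h\in\mathcal S$.

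By (4.1) and Step 1, each measure $\nu_0+\dots+\nu_k$ is carried by at most $p(x)$ points. The same is then true of $\sum_k\nu_k$. Hence $f-h$ is a nonnegative combination of at most $p(x)$ Green functions.

Finally, suppose that $h-U\nu\in\mathcal S$ for a finite measure $\nu$. For every $k$,

$$f_k-U\nu=(h-U\nu)+\sum_{i\ge k}U\nu_i\in\mathcal S.$$

So $U\nu(x)\le b_k\to0$, and $\nu=0$. By Lemma 3.4, $h$ is harmonic. $\square$

**Theorem 4.3 (Strong Duality)** *Assume Condition 1.1. Fix $x\in E$ and an integer $m\ge0$.*

*(a) For every Borel reward with $V(x)<\infty$,*

$$V(x)=\sup\{H_Sg(x):S\text{ finite},\ |S|\le q(x)\}.$$

*The supremum is attained if $q(x)<\infty$ and $g$ satisfies the hypotheses of Proposition 2.5.*

*(b) If $m\ge p(x)$, then for every Borel reward with $V(x)<\infty$ there is $f\in\mathcal D_m$ such that $f\ge g$ and*

$$V(x)=D_m(x)=f(x).$$

*(c) If $m<p(x)$, there is a continuous reward of compact support for which no such $f$ exists. Under Condition 3.2, this reward has $D_m(x)>V(x)$.*

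*(d) If $m<q(x)$, there is a continuous reward of compact support with $\sup_{|S|\le m}H_Sg(x)<V(x)$.*

*Proof.* (a) By Proposition 2.4, $V(x)$ is the supremum of $H_Sg(x)$ over all finite $S$. Delete from $S$ the points $w$ at which (1.3) fails. This changes $\tau_S$ only on a $P_x$-null set and leaves an exposed set. Attainment follows from Proposition 2.5.

(b) The set $\{F\in\mathcal S:F\ge V,\ F(x)=V(x)\}$ is compact, and it contains $V$ by Proposition 2.4. The functional

$$F\mapsto\sum_j2^{-j}u(x,w_j)F(w_j)$$

is continuous on this set, since its $j$th term is at most $2^{-j}V(x)$. It is also strictly increasing. A maximizer $f$ is therefore maximal at $x$, and Proposition 4.2 gives $f\in\mathcal D_{p(x)}\subset\mathcal D_m$.

For the remaining parts, take a set $S$ of $m+1$ points, transparent in (c) and exposed in (d). Let $\chi:E\to[0,1]$ be continuous, with compact support and $\{\chi=1\}=S$. Put

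$$f_S=\sum_{z\in S}u_z,\qquad g=\chi f_S.$$

Since $g\le f_S$ and $H_Sg=f_S$, we have $V=f_S$.

(c) Suppose that $f\in\mathcal D_m$, $f\ge g$ and $f(x)=V(x)$. Then $f\ge f_S$, and Proposition 4.1 forces $f=f_S$. Some $z\in S$ is not among the $m$ poles of $f$. Let $O$ be a relatively compact open neighborhood of $z$ that contains none of them. By (3.1),

$$0=f_S(z)-H_{E\setminus O}f_S(z)\ge\varphi_{z,E\setminus O}(z)>0,$$

a contradiction. The last assertion follows from Proposition 3.3.

(d) Suppose that the supremum equals $V(x)$. By Proposition 2.5, it is attained at a set $T$ with $|T|\le m$, which we may take to be exposed. Equality then holds throughout $H_Tg(x)\le H_Tf_S(x)\le f_S(x)$. The first equality gives $g=f_S$ on $T$, so $T\subset S$. Choose $z\in S\setminus T$. As $S$ is exposed, $P_x(\tau_z<\tau_T)>0$. Hence

$$f_S(x)-H_Tf_S(x)\ge\varphi_{z,T}(x)>0,$$

which contradicts the second equality. $\square$

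### 4.1 Continuous Paths

For diffusions, the number of poles depends on the state space alone. Recall that $z$ is a *cut point* if $E\setminus z$ is disconnected.

**Theorem 4.4** *Assume Condition 1.1, and suppose that the paths are continuous up to the lifetime. Then*

$$p(x)=\sup\{|S|:S\text{ finite},\ x\notin S,\ E\setminus S\text{ connected}\}.$$

*Consequently, $D_m(x)=V(x)$ for all Borel rewards of finite value if and only if every set of $m+1$ points other than $x$ disconnects $E$. In particular, harmonic majorants suffice for all such rewards and all initial values if and only if every point of $E$ is a cut point.*

*Proof.* Let $B$ be finite and $y,w\notin B$. By Lemma 2.2 and path continuity, $P_y(\tau_w<\tau_B)>0$ if and only if $y$ and $w$ lie in the same component of $E\setminus B$. Taking $B=\emptyset$ shows that $E$ is connected, so it has no isolated points.

If $S$ is transparent, then $x\notin S$ and every point of $E\setminus S$ lies in the component of $x$. Conversely, let $x\notin S$ and let $E\setminus S$ be connected. This set is dense, so $(E\setminus S)\cup\{w\}$ is connected for every $w$, and (1.3) holds.

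The remaining assertions follow from Theorem 4.3, since Condition 3.2 holds. $\square$

Thus $1+\sup_xp(x)$ is the *disconnection number* of $E$, the least $n$ such that every $n$-point set disconnects $E$. Nadler [16] showed that a compact connected metric space with more than one point has finite disconnection number only if it is a finite graph. On every other compact state space, no fixed number of poles serves all initial values of such a diffusion.

Now let $E$ be a connected, locally finite graph, with edges regarded as intervals. An edge may have an *open end*, whose endpoint is not in $E$. Let $\beta$ be the cycle rank, and let $L$ be the number of leaves, that is, vertices of degree one in $E$. Reflecting endpoints are leaves, while natural, entrance and killing endpoints give open ends. For compact graphs, the first count below is the one in [16].

**Corollary 4.5** *Under the hypotheses of Theorem 4.4, let $E$ be such a graph and suppose that $x$ is not a leaf. Then*

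$$p(x)=\beta+L.$$

*If the graph is finite and has $N$ open ends, then $q(x)=2\beta+L+N$.*

*Proof.* Make $x$ a vertex and choose a spanning tree. Remove the leaves of $E$, and one interior point from each of the $\beta$ edges outside the tree. This leaves a connected set, and so does the removal of any finite subset of these points. Hence $p(x)\ge\beta+L$.

Conversely, let $E\setminus S$ be connected. Each $z\in S$ that is not a leaf lies on a cycle that meets $S$ only at $z$. These cycles are independent, so $|S|\le\beta+L$.

Now let the graph be finite. Take the leaves, one interior point of each edge with an open end, and two interior points of each edge outside the tree. This set is exposed and has $2\beta+L+N$ points.

For the reverse inequality, the degree-sum formula gives

$$\sum_{\deg v\ge3}(\deg v-2)=2\beta+L+N-2\tag{4.2}$$

for every finite connected graph. Let $S$ be exposed. If $x\in S$, then $S=\{x\}$. Otherwise, every point of $S$ lies on the boundary of the component $O$ of $x$ in $E\setminus S$. So $O$ is a finite connected graph with at least $|S|$ open ends. The left side of (4.2) is no larger for $O$ than for $E$. Hence $|S|\le2\beta+L+N$. $\square$

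### 4.2 The Duality Gap for Lévy Processes

Jumps can make $p(x)$ infinite even on the line. We now measure the resulting gap.

**Condition 4.6** *$X=Z+Y$ is a real Lévy process with Lévy measure $\Pi\neq0$. Here $Z$ is a nondegenerate symmetric stable process of index $\kappa\in(1,2]$, and $Y$ is an independent Lévy process without Gaussian part whose Lévy measure integrates $1\wedge|z|^\kappa$.*

For $\kappa=2$, this covers every Lévy process that has both a Gaussian component and jumps. Let $\mathcal A$ be the generator of $X$.

The density $k_t$ of $X_t$ is the convolution of a stable density with the law of $Y_t$. It is therefore positive and continuous, and scaling gives

$$\|k_t\|_\infty\le Ct^{-1/\kappa},\qquad\|k_t'\|_1\le Ct^{-1/\kappa},\qquad\|k_t''\|_1\le Ct^{-2/\kappa}.\tag{4.3}$$

So the resolvent density $r=\int_0^\infty e^{-\alpha t}k_t\,dt$ is bounded, positive and continuous. For a Lévy process with a bounded continuous resolvent density, one has $u(y,z)=r(z-y)/r(0)$; see [3, Section II.5]. Thus Condition 1.1 holds.

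**Theorem 4.7** *Assume Condition 4.6, and let $K$ be a compact interval with $x$ in its interior. There are constants $0<c<C<\infty$ and a nonzero continuous reward $g_0$ supported in $K$ such that, for all $m\ge1$:*

*(a) $D_m(x)\le(1+Cm^{-\kappa})V(x)$ for every Borel reward that vanishes off $K$ and has $V(x)<\infty$;*

*(b) $D_m(x)\ge(1+cm^{-\kappa})V(x)$ for the reward $g_0$.*

*In particular, $p(x)=\infty$.*

*Proof of (a).* We first show that, for $0<\delta\le1$, one can write $r=r_1+r_2$ with absolutely continuous summands such that

$$\|r_1'\|_1\le C\delta^{\kappa-1},\qquad\operatorname{Var}(r_2')\le C\delta^{\kappa-2},\tag{4.4}$$

where $\operatorname{Var}$ denotes total variation. If $\kappa<2$, split the integral defining $r$ at $t=\delta^\kappa$ and use (4.3).

If $\kappa=2$, let $\sigma^2$ be the Gaussian coefficient. Split the jumps at a sufficiently small level. Apply Taylor's formula to the small jumps, and use $\|F'\|_1\le s\|F''\|_1+2s^{-1}\|F\|_1$, with $s$ small, for the drift. This gives

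$$\|\mathcal AF-\tfrac12\sigma^2F''\|_1\le\tfrac14\sigma^2\|F''\|_1+C\|F\|_1$$

for smooth $F$ such that $F$ and its derivatives are bounded and integrable. Take $F(y)=\int r(z-y)\vartheta(z)\,dz$, where $\vartheta$ is a smooth probability density of compact support. Then $\alpha F-\mathcal AF=\vartheta$ and $\|F\|_1=1/\alpha$. So $\|F''\|_1$ is bounded independently of $\vartheta$. Letting $\vartheta$ concentrate at $0$ shows that $r''$ is a finite signed measure. Thus (4.4) holds with $r_1=0$.

By Proposition 2.4, $V=U\nu$ for a measure $\nu$ on $K$. We may assume that its mass $M$ is positive. Put $n=\lceil m/2\rceil$, and divide $K$ into $n$ equal intervals. View $\nu$ as the image of Lebesgue measure on $(0,M)$ under its quantile function. Cut $(0,M)$ at the multiples of $M/n$ and at the values of the distribution function at the $n-1$ division points.

This writes $\nu$ as a sum of at most $2n-1\le m$ measures $\nu_j$, each of mass at most $M/n$. They are carried by closed intervals $J_j$ with disjoint interiors and lengths at most $|K|/n$. Let $\bar\nu_j$ be the point mass with the same mass and mean as $\nu_j$, and let $\bar\nu=\sum\bar\nu_j$.

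The distribution function $N_j$ of $\nu_j-\bar\nu_j$ vanishes off $J_j$, is bounded in absolute value by $M/n$, and has integral zero. Integration by parts gives

$$\int r(z-y)\,(\nu-\bar\nu)(dz)=-\sum_j\int_{J_j}(r_1'+r_2')(z-y)\,N_j(z)\,dz.$$

In each integral we may subtract a constant from $r_2'$. Using (4.4) with $\delta=1/n$, we obtain

$$r(0)\,\|U\nu-U\bar\nu\|_\infty\le\frac Mn\|r_1'\|_1+\frac{M|K|}{n^2}\operatorname{Var}(r_2')\le CMn^{-\kappa}.$$

On $K$, both potentials are at least $M\min_{K\times K}u$. Hence, for a suitable $C'$, the function $f=(1+C'n^{-\kappa})U\bar\nu$ majorizes $V$ on $K$, and $f(x)\le(1+C'n^{-\kappa})^2V(x)$. Since $f\in\mathcal D_m$ and $g=0$ off $K$, this proves (a).

*Proof of (b).* After a reflection, we may assume that $\Pi(A)>0$ for a compact set $A\subset(0,\infty)$. Choose $\eta\in(0,1)$ with $4\eta<\min A$, small enough that there is an interval

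$$B=[y_0-2\eta,\,y_0+2\eta]\subset K\cap(x,\infty).$$

Let $I=[y_0-\epsilon,y_0+\epsilon]$, where $\epsilon\in(0,\eta)$ will be fixed in Step 2 independently of $m$. Put

$$V_0(y)=\int_Ir(z-y)\,dz=E_y\int_0^\infty e^{-\alpha t}1_I(X_t)\,dt,\qquad g_0=\chi V_0.$$

Here $\chi:\mathbb R\to[0,1]$ is continuous, equals $1$ on $I$ and is supported in $K$. Since $V_0$ is excessive and $H_IV_0=V_0$, the value function of $g_0$ is $V_0$.

Let $f\in\mathcal D_m$ majorize $g_0$. Then $F=f-V_0\ge0$, and we must show that $F(x)\ge cm^{-\kappa}$. We may assume that $f(x)\le2V_0(x)\le4r(0)\epsilon$. By Lemma 2.1(a), $f\le C_1\epsilon$ on $B$, where $C_1$ does not depend on $\epsilon$, $m$ or $f$.

*Step 1: $F(x)$ controls the integral of $F$ over $B$.* Since $H_BV_0=V_0$, we have $F(x)\ge H_BF(x)$. Off $B$, the discounted occupation measure of $X$ before $\tau_B$ has density $r(0)\varphi_{y,B}(x)$. This density is continuous in $y$. By Lemma 2.2(b), it is positive to the left of $B$, and hence bounded below on the compact set $\{w-z:w\in B,\ z\in A\}$.

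Retain only those entrances into $B$ that occur by a jump with size in $A$. The compensation formula gives

$$F(x)\ge r(0)\int_A\int_B\varphi_{w-z,B}(x)F(w)\,dw\,\Pi(dz)\ge c_0\int_BF(w)\,dw,\tag{4.5}$$

with a constant $c_0>0$.

*Step 2: large jumps contribute little.* Define

$$\Lambda(w)=\int_{|z|>\eta/2}f(w+z)\,\Pi(dz).$$

Translation invariance and Lemma 2.1(a) give $\Lambda(y)\ge u(y,w)\Lambda(w)$. Let $T'$ be the time of the first jump of absolute size greater than $\eta/2$. By the compensation formula,

$$f(w)\ge E_w[e^{-\alpha T'}f(X_{T'})]=E_w\int_0^{T'}e^{-\alpha t}\Lambda(X_t)\,dt\ge\Lambda(w)\,E_0\int_0^{T'}e^{-\alpha t}u(X_t,0)\,dt.$$

Thus $\Lambda\le C_2f$, where $C_2$ depends only on $X$, $\alpha$ and $\eta$. Now fix $\epsilon$ so that $C_1C_2\epsilon\le1/2$. Then $\Lambda\le1/2$ on $I$.

*Step 3: intervals without poles force $F$ to be large.* Put $\delta=\epsilon/(4m)$. Let $\Gamma$ be the set of $y$ such that $(y-\delta,y+\delta)$ lies in $I$ and contains no pole of $f$. Its Lebesgue measure is at least $2\epsilon-2\delta-2m\delta\ge\epsilon$.

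Let $T$ be the exit time from $(X_0-\delta,X_0+\delta)$, and put $t_\delta=E_0\int_0^Te^{-\alpha t}dt$. For $y\in\Gamma$, identity (3.1) and the definition of $V_0$ give

$$E_y[e^{-\alpha T}F(X_T)]=F(y)+t_\delta\ge t_\delta.$$

On the event $\{|X_T-y|>\eta\}$, the exit occurs by a jump of absolute size greater than $\eta/2$. Since $F\le f$, this event contributes at most

$$E_y\int_0^Te^{-\alpha t}\Lambda(X_t)\,dt\le t_\delta/2$$

to the expectation. Therefore $E_0[F(y+X_T);|X_T|\le\eta]\ge t_\delta/2$ for $y\in\Gamma$. On this last event, $y+X_T\in B$. Integrating over $y\in\Gamma$ yields

$$\int_BF(w)\,dw\ge\epsilon\,t_\delta/2.\tag{4.6}$$

*Step 4: the exit time.* It remains to prove the standard estimate $t_\delta\ge c\delta^\kappa$ (compare [17]). Take a smooth $\vartheta$ supported in $(-1,1)$ with $\vartheta(0)=1$, and put $\vartheta_\delta=\vartheta(\cdot/\delta)$. We have

$$\|\alpha\vartheta_\delta-\mathcal A\vartheta_\delta\|_\infty\le C\delta^{-\kappa}.$$

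For the generator of $Z$, this follows by scaling. For that of $Y$, it follows from $\kappa>1$, Condition 4.6 and the bound

$$|\vartheta_\delta(y+z)-\vartheta_\delta(y)-z\vartheta_\delta'(y)|\le C|z/\delta|^\kappa.$$

Dynkin's formula now gives $1=\vartheta_\delta(0)\le C\delta^{-\kappa}t_\delta$.

Combining this with (4.5) and (4.6) proves (b). Finally, $p(x)=\infty$ by Theorem 4.3(b). $\square$

## 5 Examples

In the examples involving Brownian motion, $\gamma=\sqrt{2\alpha}$.

**Example 5.1 Diffusion on an Interval.** Let $E=(x_l,x_r)$, and kill the diffusion if it reaches an endpoint. The harmonic functions are $c_1\phi+c_2\psi$ with $c_1,c_2\ge0$. Corollary 4.5 gives $p(x)=0$ and $q(x)=2$. At natural and entrance endpoints, Condition 4.1 of [11] implies the hypotheses of Proposition 2.5, with $f_0=\phi+\psi$.

In [11], the process is absorbed at an exit endpoint and may be stopped there. To cover this case, let $\zeta$ be the absorption time, and let $h_0(y)=E_y[e^{-\alpha\zeta}g(X_\zeta)]$, which is harmonic. For every stopping time $\tau$,

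$$E_x[e^{-\alpha(\tau\wedge\zeta)}g(X_{\tau\wedge\zeta})]=h_0(x)+E_x[e^{-\alpha\tau}(g-h_0)(X_\tau);\tau<\zeta].$$

We may therefore apply Theorem 4.3 to $(g-h_0)^+$. If $g$ is upper semicontinuous, this reward tends to zero at the exit endpoints. A running reward is removed as in [11, Section 2.1]. Thus Theorem 4.3 contains [11, Theorem 4.6] for interior initial values, without Condition 4.5 of that paper.

**Example 5.2 Walsh Brownian Motion.** Let $E$ consist of $N\ge2$ half-lines joined at the origin, chosen with probabilities $\pi_i>0$. Write $(s,j)$ for the point at distance $s$ on the $j$th half-line. The harmonic functions are the nonnegative combinations of

$$h_i(s,j)=e^{-\gamma s}+\pi_i^{-1}\sinh(\gamma s)\,1_{\{j=i\}},\qquad i=1,\dots,N.$$

Here $p(x)=0$ and $q(x)=N$. For every Borel reward of finite value,

$$V(x)=\min\Big\{\sum_ic_ih_i(x):c_i\ge0,\ \sum_ic_ih_i\ge g\Big\}.$$

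Joining two of the half-lines by an extra edge creates a cycle. By Theorem 4.4, harmonic majorants then fail for some continuous reward, while one pole restores equality for all rewards of finite value.

**Example 5.3 Brownian Motion on a Circle.** On a circle of length $\ell$ with arc distance $d$,

$$u_z(y)=\frac{\cosh\big(\gamma(\ell/2-d(y,z))\big)}{\cosh(\gamma\ell/2)}.$$

The only harmonic function is zero, and $p(x)=1$. For every bounded Borel reward,

$$V(x)=\min_z\ u_z(x)\,\sup_y\frac{g(y)}{u_z(y)}.$$

**Example 5.4 Brownian Motion with Resetting.** At the times of an independent Poisson process of rate $\lambda>0$, let a Brownian motion on $\mathbb R$ jump to a random point of a finite set $R$. Each point of $R$ is chosen with positive probability. Since $u(y,z)\ge e^{-\sqrt{2(\alpha+\lambda)}\,|y-z|}$, Condition 1.1 holds. So does Condition 3.2.

A set $S$ is transparent exactly when $x\notin S$ and each of the $|S|+1$ components of $\mathbb R\setminus S$ meets $R\cup\{x\}$. Hence

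$$p(x)=|R\cup\{x\}|-1.$$

Each reset location other than $x$ costs exactly one pole, in contrast with Theorem 4.7.

**Example 5.5 Markov Chains.** Let $X$ be an irreducible continuous-time chain on a countable discrete space. A set $S$ is transparent exactly when every state can be reached from $x$ after the transitions out of $S$ are deleted. Equivalently, $S$ consists of leaves of some spanning tree of the transition graph that is directed away from $x$. So $p(x)$ is the supremum of the numbers of leaves of such trees.

## 6 Concluding Remarks

Under Condition 1.1, the two stopping points and the absence of poles in (1.2) are the values, on an interval, of the invariants $q(x)$ and $p(x)$. These invariants give the exact sizes of the primal and dual problems. For diffusions, the obstructions to purely harmonic duality are topological, and on a graph each independent cycle and each leaf other than $x$ costs one pole. For the Lévy processes of Condition 4.6, exactness is replaced by the sharp rate $m^{-\kappa}$.

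The results have two limitations. The dual program is linear only after its poles are fixed, and their optimal locations depend on the reward and on $x$. Also, Condition 1.1 excludes processes with polar points, such as Brownian motion in the plane, and the space-time processes that arise from a finite horizon.

## References

[1] M. Baker and S. Norine, Riemann–Roch and Abel–Jacobi theory on a finite graph, *Adv. Math.*, **215** (2007), 766–788.

[2] M. Beibel and H.R. Lerche, A note on optimal stopping of regular diffusions under random discounting, *Theory Probab. Appl.*, **45** (2001), 547–557.

[3] J. Bertoin, *Lévy Processes*, Cambridge University Press, Cambridge (1996).

[4] J. Bliedtner and W. Hansen, *Potential Theory: An Analytic and Probabilistic Approach to Balayage*, Springer, Berlin (1986).

[5] R.M. Blumenthal and R.K. Getoor, *Markov Processes and Potential Theory*, Academic Press, New York (1968).

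[6] S. Christensen, A method for pricing American options using semi-infinite linear programming, *Math. Finance*, **24** (2014), 156–172.

[7] S. Christensen and A. Irle, A harmonic function technique for the optimal stopping of diffusions, *Stochastics*, **83** (2011), 347–363.

[8] S. Christensen, J. Kallsen and M. Lenga, Are American options European after all?, *Ann. Appl. Probab.*, **32** (2022), 853–892.

[9] S. Christensen, P. Salminen and B.Q. Ta, Optimal stopping of strong Markov processes, *Stochastic Process. Appl.*, **123** (2013), 1138–1159.

[10] S. Dayanik and I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, *Stochastic Process. Appl.*, **107** (2003), 173–212.

[11] K. Helmes and R.H. Stockbridge, Construction of the value function and optimal rules in optimal stopping of one-dimensional diffusions, *Adv. Appl. Probab.*, **42** (2010), 158–182.

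[12] I. Karatzas and M. Yan, Semimartingales on rays, Walsh diffusions, and related problems of control and stopping, *Stochastic Process. Appl.*, **129** (2019), 1921–1963.

[13] D. Lamberton and M. Zervos, On the optimal stopping of a one-dimensional diffusion, *Electron. J. Probab.*, **18** (2013), no. 34.

[14] J. Lempa, E. Mordecki and P. Salminen, Diffusion spiders: Green kernel, excessive functions and optimal stopping, arXiv:2209.11491.

[15] J. Moriarty, Iterated harmonic envelopes for multidimensional optimal stopping, arXiv:2505.09725, version of November 2026.

[16] S.B. Nadler, Jr., Continuum theory and graph theory: disconnection numbers, *J. London Math. Soc.* (2), **47** (1993), 167–181.

[17] W.E. Pruitt, The growth of random walks and Lévy processes, *Ann. Probab.*, **9** (1981), 948–956.

[18] A.N. Shiryaev, *Optimal Stopping Rules*, Springer, New York (1978).
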